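# Keyless Covert Communication and a Square Law for Secret Keys

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schemes for covert communication with channel state information (CSI) often use a secret key of negligible rate. We ask how long such a key must be before it makes any difference. Covertness is measured in total variation, and we call a channel noisy if it is additive Gaussian, or has a finite output alphabet and positive transition probabilities.

For a noisy warden, any receiver, and any form of CSI, we show that a code carrying $\ell$ nats with a key of $o(\sqrt\ell)$ nats can be made keyless, at the same blocklength and with negligible loss. In particular, a key of length $o(\sqrt n)$ never increases the covert capacity over $n$ channel uses.

The exponent is optimal. If the receiver and the warden have the same noisy channel, then $k$ nats of key support only $O(k^2+1)$ covert nats, whatever the blocklength. For finite alphabets with causal or non-causal CSI, a key of length $O(\sqrt n)$ then attains the keyed covert capacity at any fixed error and covertness levels. For the Gaussian channel with known interference, we find the asymptotically exact key length for messages of sublinear length. The main tool is a form of Talagrand's convolution inequality for all noisy channels, which we prove by a short data-processing argument.

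## I. Introduction

In covert communication, a transmitter must reach a receiver while a warden remains unable to tell that the channel is in use. Without a channel state, typically only $O(\sqrt n)$ nats can be sent in $n$ channel uses [1]–[4]. Lee *et al.* [5] showed that CSI at the transmitter can make the covert rate positive, and found the capacity with a long secret key. ZivariFard, Bloch, and Nosratinia [6] asked whether the key can be dispensed with, and designed schemes that extract it from the state.

A small key survives in this approach. The block-Markov schemes of [6] start from a shared key of negligible rate, and [6] observes that some of its examples need one. Later work builds such a key into the model [7]. There is also a gap in the bounds. The keyless inner bounds of [6] require a strict inequality between the information of the receiver and that of the warden, whereas the converse arguments allow equality. Equality holds in the basic situation in which the two have the same channel.

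First-order analyses of key rates [4], [5], [8], [9] do not resolve this case, since they do not distinguish a key of zero rate from no key at all. The second-order analysis of Tahmasbi and Bloch [10] concerns the message length for channels without state.

We show that, for noisy channels, the dividing line is the square root of the message length.

- A shorter key can always be removed (Theorem 1). The result holds for every receiver and every form of CSI, so it applies even where the capacity is unknown.
- If the receiver's channel is degraded with respect to the warden's, the message length is at most quadratic in the key length (Theorem 2).
- For equal finite-alphabet channels with positive keyed capacity, the square law is attained (Theorem 3). A positive rate below that capacity costs $\Theta(\sqrt n)$ nats of key.
- For equal Gaussian channels and sublinear message lengths, we find the exact constant in the square law (Theorem 4).

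These results rest on one fact. The log-likelihood ratio between the output of a noisy channel and its innocent output cannot concentrate near a value $\ell$ in a window much narrower than $\sqrt\ell$. This holds however the input is distributed, and hence however the transmitter uses the state.

For the binary symmetric channel, this fact is the convolution conjecture of Talagrand [11]. Eldan and Lee [12] proved its Gaussian version up to an iterated logarithmic factor, which Lehec [13] removed. Chen [14] proved the binary version up to such a factor. We understand that later work has removed that factor as well, and we claim no priority for the binary case.

Here we need the inequality for arbitrary finite channels, and a Gaussian form with the exact constant. We borrow from [12]–[14] the idea of a stopped perturbation along a likelihood-ratio martingale. We implement the perturbation as a Markov kernel that acts on both hypotheses, so that data processing replaces any regularity estimate on the likelihood ratio.

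Our achievability results are proved for total variation only. The converses also hold under the relative-entropy criterion of [5], [6], by Pinsker's inequality. We do not determine the constant in the square law for finite alphabets or at a fixed positive rate.

## II. Preliminaries

Logarithms are natural. Total variation is $\|P-Q\|=\sup_{\mathcal A}|P(\mathcal A)-Q(\mathcal A)|$, relative entropy is $\mathbb D(P\Vert Q)$, and $\Phi$ is the standard normal distribution function.

Consider a memoryless channel $W_{Y,Z|X,S}$ with i.i.d. states of law $Q_S$. The receiver observes $Y$ and the warden observes $Z$. Any CSI held by the receiver is included in $Y$. The innocent input $x_0$ induces the law
$$Q_0=\mathbb E\,W_{Z|X,S}(\cdot|x_0,S)$$
at the warden.

A code has a message and a key, independent and uniform on $\{1,\dots,M\}$ and $\{1,\dots,K\}$. Each pair $(m,k)$ selects a possibly randomized encoder, which produces $X_i$ from $S^n$, $S^i$, or $S^{i-1}$ according to whether the CSI is non-causal, causal, or strictly causal. Each key selects a decoder $\varphi_k(Y^n)$. We call this an $(n,M,K,\epsilon,\delta)$ code if its average error probability is at most $\epsilon$ and
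$$\|P_{Z^n}-Q_0^{\otimes n}\|\le\delta .$$
The code is keyless if $K=1$. We write $K^*(n,M,\epsilon,\delta)$ for the least $K$ among such codes with at least $M$ messages. Capacities are defined with $\epsilon,\delta\to0$.

A channel from $(X,S)$ to one output is **noisy with constant $c$** in either of the following cases.

- **(F)** The output alphabet is finite, every transition probability is at least $w>0$, and $c=2w^{-3/2}$.
- **(G)** The output is $X+S+N$, where $S\sim\mathcal N(0,T)$, the noise $N\sim\mathcal N(0,\sigma^2)$ is independent of $(X,S)$, $\sigma^2>0$, and $x_0=0$. Here $c=\nu^{-1/2}$, where
$$\nu\triangleq\frac{\sigma^2}{T+\sigma^2}.$$

Fix such a channel and a blocklength $n$, and let $Q$ be its innocent $n$-letter output law. For an output law $P$, define
$$H_P(a)\triangleq\int\min(dP,\,e^a\,dQ)=\min_{\mathcal A}\big\{P(\mathcal A^c)+e^aQ(\mathcal A)\big\}.\tag{1}$$
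The minimum is attained at $\mathcal A=\{dP/dQ\ge e^a\}$. The quantity $1-H_P(a)$ is the $E_\gamma$ divergence of [15], with $\gamma=e^a$.

**Lemma 1 (Anti-concentration).** *Let a channel be noisy with constant $c$. For every $n$, every output law $P$ induced by an arbitrary joint law of $(X^n,S^n)$, and all $a,b>0$,*
$$H_P(a+b)-H_P(a)\le\frac{c\,b}{\sqrt a}.\tag{2}$$

The two cases are proved in Appendices A and B.

**Remark 1 (Talagrand's Inequality).** The right derivative of $H_P$ at $a$ is $e^aQ(dP/dQ>e^a)$. Thus (2) gives
$$Q(dP/dQ>\eta)\le \frac{c}{\eta\sqrt{\log\eta}},\qquad \eta>1,$$
which is the form of the inequality conjectured in [11].

## III. Removing a Short Key

**Theorem 1.** *Let the warden's channel be noisy with constant $c$. The receiver's channel and the form of CSI are arbitrary. Let $0<\gamma\le\frac12$, and suppose that there is an $(n,M,K,\epsilon,\delta)$ code with*
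$$\log(\gamma^3M)\ge\frac{c^2}{\gamma^2}\log^2\frac{K}{\gamma^3}.\tag{3}$$
*Then there is a keyless $(n,\lceil\gamma M\rceil,1,\epsilon+2\gamma,\delta+3\gamma)$ code. Each of its encoders is an encoder of the original code.*

The new code is a random subcode of the union of the $K$ codebooks, and the receiver tries every key. The subcode has fewer codewords than the union by a factor of about $K/\gamma$, and Lemma 1 shows that it nevertheless remains covert. The proof is in Appendix C.

**Corollary 1.** *If the warden's channel is noisy, then for each form of CSI the covert capacity with a key of length $o(\sqrt n)$ equals the keyless covert capacity.*

*Proof.* At a positive rate, $\log K=o(\sqrt{\log M})$. Hence (3) holds with some $\gamma=\gamma_n$ that tends to zero slowly enough to leave the rate unchanged. ∎

**Remark 2 (Interpretation).** Corollary 1 covers all six models of [6] when the warden is noisy. Any scheme that can be started from $o(\sqrt n)$ shared nats can be made keyless. Since no new encoder is introduced, the conversion preserves causality, deterministic encoding, and per-codeword cost constraints.

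## IV. A Warden at Least as Good as the Receiver

### A. The Square Law

**Theorem 2.** *Suppose that $W_{Y|X,S}$ is stochastically degraded with respect to $W_{Z|X,S}$ and is noisy with constant $c$. If $\theta\triangleq1-\epsilon-\delta>0$, then every $(n,M,K,\epsilon,\delta)$ code, with any form of CSI, satisfies*
$$\log M\le\frac{4c^2}{\theta^2}\log^2\frac{2K}{\theta}+\log\frac2\theta.\tag{4}$$

The bound does not depend on $n$. In particular, a keyless code carries a bounded number of nats. The proof is in Appendix D.

### B. Equal Channels with Finite Alphabets

Let $W_{Y|X,S}=W_{Z|X,S}$, and define
$$C_{\rm C}\triangleq\max_{P_U,\;x(u,s):\;P_Z=Q_0}\mathbb I(U;Y),\qquad 
C_{\rm NC}\triangleq\max_{P_{U|S},\;x(u,s):\;P_Z=Q_0}\big[\mathbb I(U;Y)-\mathbb I(U;S)\big].$$
Here $U$ is finite and $X=x(U,S)$. In the first maximum, $U$ is independent of $S$. These are the covert capacities with a long key found in [5]. Below, $C$ stands for $C_{\rm C}$ with causal CSI and for $C_{\rm NC}$ with non-causal CSI.

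**Theorem 3.** *Let all alphabets be finite, let the two channels be equal and noisy, and let $C>0$. Fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$.*

1. *There are $(n,M,K,\epsilon,\delta)$ codes with $\log M\ge nC-O(\sqrt n)$ and $\log K=O(\sqrt n)$.*
2. *If $0<R<C$, $M\to\infty$, and $\log M\le nR$, then*
$$\log K^*(n,M,\epsilon,\delta)=\Theta\big(\sqrt{\log M}\big).$$

The achievability uses standard random coding and is given in Appendix E.

**Remark 3 (Less Noisy Channels).** Corollaries 1 and 2 of [6] state that $C_{\rm NC}$ and $C_{\rm C}$ are the keyless capacities whenever the receiver is less noisy than the warden. This class includes equal channels. By Theorem 2, the keyless capacity of equal noisy channels is zero. The strict inequality $\mathbb I(U;Y)>\mathbb I(U;Z)$ in the inner bounds of [6] therefore cannot in general be relaxed. Theorem 3 gives the order of the key that restores the stated rates.

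### C. Equal Gaussian Channels

Let both channels be of type (G), with the same $T$ and $\sigma^2$. We impose the power constraint $\mathbb E|X^n|^2\le n\mathsf P$ for each message and key.

**Theorem 4.** *Let $T,\sigma^2,\mathsf P>0$, and fix $\epsilon,\delta>0$ with $\epsilon+\delta<1$. If $M\to\infty$ and $\log M=o(n)$, then with either causal or non-causal CSI,*
$$\log K^*(n,M,\epsilon,\delta)=(1+o(1))\sqrt{\frac{2\sigma^2\log M}{T+\sigma^2}}\;\Big[\Phi^{-1}(1-\delta)-\Phi^{-1}(\epsilon)\Big].\tag{5}$$
*The right side remains a lower bound for all $n$, and without a power constraint.*

The proof is in Appendix F.

**Remark 4 (The Value of CSI).** A transmitter without CSI must treat $S$ as noise, and the lower bound then holds with $\nu=1$. In the regime of Theorem 4, CSI therefore multiplies the message length supported by a given key by at least $1+T/\sigma^2$. The transmitter obtains this gain by cancelling the component of the state along its codeword. By the converse, no other use of the state does better.

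## V. Examples

### A. Binary Additive State

Add noise to the first example of [6]:
$$Y=Z=X\oplus S\oplus N,\qquad S\sim{\rm Bern}(\zeta),\quad N\sim{\rm Bern}(p),$$
with $0<\zeta,p<\frac12$ and $x_0=0$. With causal CSI, take $X=U\oplus S$ and $U\sim{\rm Bern}(\zeta)$. This gives the positive rate
$$\mathbb H_b\big(\zeta(1-p)+p(1-\zeta)\big)-\mathbb H_b(p),$$
where $\mathbb H_b$ is the binary entropy. The channel is noisy with $w=p$. Hence, however small $p$ is, the keyless capacity is zero, and every positive rate below the displayed one costs $\Theta(\sqrt n)$ nats of key.

### B. A Channel with Zero Transition Probabilities

This example shows that the noise hypothesis cannot be dropped.

**Proposition 1.** *Let $Y=Z=X+S+N \pmod 5$, where $x_0=0$, $S$ is uniform on $\mathbb Z_5$ and known causally, and $N$ is uniform on $\{0,1\}$. The keyless covert capacity is zero, whereas the rate $\log\frac52$ is achievable whenever $K\to\infty$.*

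*Proof.* Take $X=U-S$ with $U$ uniform. The information density is identically $n\log\frac52$, so the second claim follows from Lemma 3 in Appendix E.

Now consider a keyless code with decoder $\varphi$. Put $V_i=X_i+S_i$, and let $Z_{\sim i}$ denote all outputs except $Z_i$. If $\Pi$ is the cyclic shift, the channel matrix $(I+\Pi)/2$ has inverse $I-\Pi+\Pi^2-\Pi^3+\Pi^4$. Hence $(V_i,Z_{\sim i})$ is within $5\delta$ of uniform. Reliability gives
$$\mathbb P\big(\varphi(V_i,Z_{\sim i})\ne\varphi(V_i+1,Z_{\sim i})\big)\le2\epsilon .$$
For a uniform $\tilde Z^n$, the function $\varphi(\cdot,\tilde Z_{\sim i})$ is therefore nonconstant with probability at most $5(2\epsilon+5\delta)$. Since the coordinates of $\tilde Z^n$ are independent,
$$\mathbb H(\varphi(\tilde Z^n))\le\sum_i\mathbb H\big(\varphi(\tilde Z^n)\,\big|\,\tilde Z_{\sim i}\big)\le5n(2\epsilon+5\delta)\log5 .$$
But $\varphi(\tilde Z^n)$ is within $\epsilon+\delta$ of uniform, so its entropy is at least $(1-\epsilon-\delta)\log M-\log2$. Thus $\log M=o(n)$ when $\epsilon,\delta\to0$. ∎

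## VI. Conclusion

Against a noisy warden, a key much shorter than the square root of the message length can be removed, whatever the transmitter knows about the state. When the receiver and the warden have the same noisy channel, a key of that order is necessary, and in the settings of Theorems 3 and 4 it is also sufficient. A key of negligible rate can therefore make the whole difference between zero capacity and full capacity. The exact trade-off between a positive covert rate and the coefficient of $\sqrt n$ in the key length remains open.

## Appendix A: Proof of Lemma 1 for Finite Alphabets

Write $V_i=(X_i,S_i)$, and let $W_v$ be the output law under input $v$. Let $q$ be the innocent single-letter law, so that $Q=q^{\otimes n}$ and $q\ge w$.

We always have $H_P(a+b)-H_P(a)\le\min\{1,b\}$. This proves (2) if $a\le c^2$. It also proves (2) if $a>c^2$ and $b/a>w/2$, because then $cb/\sqrt a\ge c^2w/2\ge1$. We may therefore assume that
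$$a>c^2\ge\log(1/w),\qquad \lambda\triangleq b/a\le w/2 .$$

*Construction of a kernel.* For a sequence $z^n$, put
$$p_i=P(\cdot|z^{i-1}),\qquad r_i=p_i/q,\qquad L_i=\sum_{j\le i}\log r_j(z_j).$$
Let $\tau$ be the first $i$ with $L_i\ge a$, or $n$ if there is none. Whether $i\le\tau$ is determined by $z^{i-1}$.

Given $z^{i-1}$, define a single-letter kernel $\Psi_i$. If $i>\tau$ or $p_i=q$, it is the identity. Otherwise it replaces its input $u$, with probability $\lambda(r_i(u)-1)_+$, by a sample from the law proportional to $(q-p_i)_+$. For $i\le\tau$ this gives
$$q\Psi_i=q-\lambda(p_i-q).\tag{6}$$
Apply these kernels in sequence, each chosen according to the outputs already produced:
$$\Psi(z^n|u^n)=\prod_{i=1}^n\Psi_i(z_i|u_i;z^{i-1}).$$

*Effect on $Q$.* By (6) and the inequality $1-\lambda(r-1)\le r^{-\lambda}$,
$$\frac{Q\Psi(z^n)}{Q(z^n)}=\prod_{i\le\tau}\big(1-\lambda(r_i(z_i)-1)\big)\le e^{-\lambda L_\tau}.$$
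On the set $\mathcal A=\{L_n\ge a\}$ we have $L_\tau\ge a$. Therefore
$$Q\Psi(\mathcal A)\le e^{-b}Q(\mathcal A).\tag{7}$$

*Effect on $P$.* Let $\Delta_i=\|p_i-q\|$. The kernel $\Psi_i$ changes its input with probability at most $\lambda\Delta_i/w\le\frac12$. Hence $\|W_v\Psi_i-W_v\|\le\lambda\Delta_i/w$ and $W_v\Psi_i\ge w/2$. Bounding relative entropy by the $\chi^2$ divergence, and then using Pinsker's inequality, we obtain
$$\mathbb D(W_v\Vert W_v\Psi_i)\le\frac{2\|W_v\Psi_i-W_v\|^2}{w/2}\le\frac{2\lambda^2}{w^3}\,\mathbb D(p_i\Vert q).$$

Given $V^n$, the channel output has the law $\prod_iW_{V_i}$, which $\Psi$ maps to $\prod_i(W_{V_i}\Psi_i)(z_i;z^{i-1})$. Convexity of relative entropy and the chain rule give
$$\mathbb D(P\Vert P\Psi)\le\frac{2\lambda^2}{w^3}\,\mathbb E_P\sum_{i\le\tau}\mathbb D(p_i\Vert q)=\frac{2\lambda^2}{w^3}\,\mathbb E_PL_\tau\le\frac{4\lambda^2a}{w^3}.$$
The last step uses $L_\tau\le a+\log(1/w)\le2a$. By Pinsker's inequality,
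$$\|P-P\Psi\|\le b\sqrt{2/(w^3a)}.\tag{8}$$

*Data processing.* A Markov kernel cannot decrease the overlap $\sum\min(P,e^{a+b}Q)$. By (1) and (7),
$$\begin{aligned}
H_P(a+b)&\le P\Psi(\mathcal A^c)+e^{a+b}Q\Psi(\mathcal A)\\
&\le P(\mathcal A^c)+e^aQ(\mathcal A)+\|P-P\Psi\|=H_P(a)+\|P-P\Psi\|.
\end{aligned}\tag{9}$$
Together with (8), this proves (2). ∎

## Appendix B: The Gaussian Case

We prove Lemma 1 for (G), together with a refinement. For $d\ge0$, let
$$\Phi_d(p)=\Phi\big(\Phi^{-1}(\min\{p,1\})+d\big).$$
This function is continuous, nondecreasing, and concave on $[0,\infty)$.

**Lemma 2.** *For a channel of type (G), every output law $P$, and all $a\ge8$ and $b,d\ge0$,*
$$H_P(a+b)\le\Phi_d\big(H_P(a)+2a^{-1/3}\big)+\exp\Big(b-d\sqrt{2\nu a}\,\big(1-\tfrac32a^{-1/3}\big)\Big).\tag{10}$$

### A. Construction of the Kernel

Scale so that $T+\sigma^2=1$. Then $Q$ is standard Gaussian on $\mathbb R^n$, and $P$ is the law of $V+\mathcal N(0,\nu I)$, where $V=X^n+S^n$. Since $H_P$ is continuous in total variation, we may assume that $V$ is bounded.

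Let $B$ be a standard Brownian motion and $\beta$ a standard Brownian bridge, independent of each other and of $V$. Set
$$Y_t=tV+\sqrt{1-\nu}\,\beta_t+\sqrt\nu\,B_t,\qquad 0\le t\le1 .$$
Then $Y_1\sim P$, and $Y_t-tY_1$ is a standard bridge independent of $Y_1$. From now on, $P$ denotes the law of this path and $Q$ denotes Wiener measure. Their likelihood ratio is that of the endpoints, so $H_P$ is unchanged.

The log-likelihood ratio of the path up to time $t$ is $L_t=L(t,Y_t)$, where, with $h_t=1-(1-\nu)t$,
$$L(t,y)=\log\mathbb E\exp\frac{2\langle V,y\rangle-t|V|^2-(1-\nu)|y|^2}{2h_t}-\frac n2\log h_t .$$
Its gradient $v(t,y)=\nabla_yL(t,y)$ is the Föllmer drift used in [12], [13]. It is Lipschitz in $y$, uniformly in $t$. Put $v_t=v(t,Y_t)$ and $A_t=\int_0^t|v_u|^2du$. By Itô's formula and Girsanov's theorem [20],
$$L_t=\int_0^t\langle v_u,dY_u\rangle-\tfrac12A_t=N_t+\tfrac12A_t,$$
where $N$ is a $P$-martingale with quadratic variation $A$.

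Let $\lambda\ge0$, and let $\tau\le1$ be a stopping time defined pathwise. Let $\Psi$ map a path $y$ to the solution $y'$ of
$$y'_t=y_t-\lambda\int_0^{t\wedge\tau(y')}v(u,y'_u)\,du .$$
Girsanov's theorem gives
$$\frac{dQ\Psi}{dQ}=\exp\Big(-\lambda\int_0^\tau\langle v_u,dY_u\rangle-\frac{\lambda^2}2A_\tau\Big)\le e^{-\lambda(L_\tau+A_\tau/2)}.\tag{11}$$
Under $P$, condition on $(V,\beta)$. The map then adds the drift $-\lambda v/\sqrt\nu$ to $B$. Hence, for every set of paths $\mathcal E$,
$$P\Psi(\mathcal E)=\mathbb E_P[\mathbb 1_{\mathcal E}\,\Lambda],\qquad 
\Lambda=\exp\Big(-\frac\lambda{\sqrt\nu}\int_0^\tau\langle v_u,dB_u\rangle-\frac{\lambda^2}{2\nu}A_\tau\Big).\tag{12}$$

### B. Proof of Lemma 1

Take $\lambda=b/a$ and $\tau=\inf\{t:L_t\ge a\}\wedge1$. By (11), inequality (7) holds for $\mathcal A=\{L_1\ge a\}$. By (12),
$$\mathbb D(P\Vert P\Psi)\le\frac{\lambda^2}{2\nu}\,\mathbb E_PA_\tau=\frac{\lambda^2}\nu\,\mathbb E_PL_\tau\le\frac{b^2}{\nu a}.$$
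Pinsker's inequality and (9) give (2). ∎

### C. Proof of Lemma 2

Put
$$x=a^{2/3},\qquad s=2(a-x),\qquad \lambda=d\sqrt{\nu/(2a)},\qquad \tau=\inf\{t:A_t\ge s\}\wedge1,$$
and define
$$\mathcal A=\{L_1\ge a,\ \ L_\tau+A_\tau/2\ge s-x\}.$$

Suppose that $L_1\ge a$ and $|N_\tau|<x$. If $A_\tau<s$, then $\tau=1$ and $L_1<x+s/2=a$, a contradiction. So $A_\tau=s$, and $L_\tau+A_\tau/2=N_\tau+s>s-x$. By Chebyshev's inequality,
$$P(\mathcal A^c)\le P(L_1<a)+s/x^2\le H_P(a)+2a^{-1/3}.$$

The martingale in the exponent of $\Lambda$ has quadratic variation at most $\lambda^2s/\nu\le d^2$. Continue it with an independent Brownian motion until its quadratic variation equals $d^2$. Its final value is then $dG$, with $G$ standard normal, and (12) becomes
$$P\Psi(\mathcal E)=\mathbb E\big[\mathbb 1_{\mathcal E}\,e^{dG-d^2/2}\big].$$
The Neyman–Pearson lemma gives $P\Psi(\mathcal A^c)\le\Phi_d(P(\mathcal A^c))$.

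Finally, (11) and Markov's inequality give $Q\Psi(\mathcal A)\le e^{-\lambda(s-x)-a}$, and
$$\lambda(s-x)=d\sqrt{2\nu a}\,\big(1-\tfrac32a^{-1/3}\big).$$
Substituting these bounds in the first line of (9) proves (10). ∎

## Appendix C: Proof of Theorem 1

Let $P_{mk}$ be the warden's output law for the pair $(m,k)$, and let $Q=Q_0^{\otimes n}$. We identify laws with their densities. Define
$$P^a_{mk}=\min(P_{mk},e^aQ),\qquad \bar P^a=\frac1{MK}\sum_{m,k}P^a_{mk},\qquad \bar H(a)=\int\bar P^a .$$
Thus $\bar H$ is the average of the functions $H_{P_{mk}}$, and it satisfies (2).

At any point where truncation at level $\log MK$ changes some $P_{mk}$, both $\bar P^{\log MK}$ and $P_{Z^n}$ are at least $Q$. Hence
$$\int\min(\bar P^{\log MK},Q)=\int\min(P_{Z^n},Q)\ge1-\delta.\tag{13}$$
Set $a=\log(\gamma^3M)$. By (2) and (3), $\bar H(\log MK)-\bar H(a)\le\gamma$. Since $\bar P^a\le\bar P^{\log MK}$ pointwise,
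$$\int\min(\bar P^a,Q)\ge1-\delta-\gamma.\tag{14}$$

*Codebook Generation:* Let $M'=\lceil\gamma M\rceil$. Draw pairs $(m_j,k_j)$, $j=1,\dots,M'$, independently and uniformly.

*Encoding:* To send $j$, use the original encoder for $(m_j,k_j)$.

*Covert Analysis:* Let $\hat P$ and $\hat P^a$ be the averages over $j$ of $P_{m_jk_j}$ and $P^a_{m_jk_j}$. At each point, $\hat P^a$ has mean $\bar P^a$ and variance at most $e^aQ\bar P^a/M'$. By the Cauchy–Schwarz inequality,
$$\mathbb E\int|\hat P^a-\bar P^a|\le\sqrt{e^a/M'}\int\sqrt{Q\bar P^a}\le\gamma .$$
Since $\hat P\ge\hat P^a$, (14) gives
$$\mathbb E\|\hat P-Q\|=1-\mathbb E\int\min(\hat P,Q)\le\delta+2\gamma .$$
Changing one pair changes $\|\hat P-Q\|$ by at most $1/M'$. Also, (3) implies $M'\gamma^2\ge e^a\ge\gamma^{-2}$. McDiarmid's inequality yields
$$\mathbb P\big(\|\hat P-Q\|>\delta+3\gamma\big)\le e^{-2M'\gamma^2}<\gamma.\tag{15}$$

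*Decoding and Error Probability Analysis:* The receiver looks for a unique $j$ with $\varphi_{k_j}(Y^n)=m_j$. Averaged over the codebook, the transmitted index fails this test with probability at most $\epsilon$. Any other index passes with probability at most $1/M$, because its $m_j$ is independent of $(k_j,Y^n)$. The mean error probability is thus at most $\epsilon+\gamma$.

If $\epsilon+2\gamma\ge1$, reliability is automatic. Otherwise, by Markov's inequality, the error probability exceeds $\epsilon+2\gamma$ with probability at most $(\epsilon+\gamma)/(\epsilon+2\gamma)\le1-\gamma$. Together with (15), this shows that some codebook meets both requirements. ∎

## Appendix D: Proof of Theorem 2

By degradedness and data processing, the receiver's output law is within $\delta$ of its innocent law. Use the notation of Appendix C for the receiver's channel. From (13),
$$\bar H(\log MK)\ge1-\delta.\tag{16}$$
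In (1), take $\mathcal A$ to be the decoding set of $m$ under key $k$. For each $k$ these sets are disjoint, so averaging gives
$$\bar H(a)\le\epsilon+e^a/M.\tag{17}$$
Let $a=\log(\theta M/2)$. If $a\le0$, then (4) holds. Otherwise (16), (17), and (2) give
$$\frac\theta2\le\bar H(\log MK)-\bar H(a)\le\frac{c\log(2K/\theta)}{\sqrt a},$$
which rearranges to (4). ∎

## Appendix E: Proof of Theorem 3

We use a standard random coding bound. Suppose that each codeword $u$ induces the same law $P_u$ at the receiver and at the warden. For a random codeword $U$, let
$$\bar P=\mathbb EP_U,\qquad \imath=\log\frac{dP_U}{d\bar P}(Y),\qquad Y\sim P_U .$$

**Lemma 3.** *Let $0<\gamma<1$, $\ell_1=\log(M/\gamma)$, and $\ell_2\ge\ell_1$. There is a code with $M$ messages and $K\le4\gamma^{-5}e^{\ell_2-\ell_1}$ for which*
$$\epsilon\le\mathbb P(\imath<\ell_1)+2\gamma,\qquad \delta\le\mathbb P(\imath>\ell_2)+\|\bar P-Q_0^{\otimes n}\|+2\gamma .$$

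*Proof.* Let $K_0=\lceil\gamma^{-3}e^{\ell_2-\ell_1}\rceil$, and draw $MK_0$ independent codewords. Threshold decoding has mean error probability at most $\mathbb P(\imath<\ell_1)+Me^{-\ell_1}$ [18]. By the soft-covering bound [16], [17], the mixture of the output laws of $N$ independent codewords has mean distance from $\bar P$ at most
$$\mathbb P(\imath>\ell_2)+\tfrac12\sqrt{e^{\ell_2}/N}.\tag{18}$$
With $N=MK_0$, the second term in each bound is at most $\gamma$.

Now draw $J=\lceil\gamma^{-2}\rceil$ such codes independently, and let part of the key select one, so that $K=JK_0$. By Chebyshev's inequality, the average over these codes of a $[0,1]$-valued quantity exceeds its mean by more than $\gamma$ with probability at most $\frac14$. Apply this to the error probability and to the distance from $\bar P$, and use convexity of total variation. ∎

The last step also leaves room to control a third $[0,1]$-valued quantity to within $\gamma$ of its mean.

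Fix a distribution attaining $C$, and put $\gamma=\min\{\epsilon,\delta\}/5$. Draw codewords from $P_U^{\otimes n}$ and let $P_{u^n}=\prod_iP_{Y|U}(\cdot|u_i)$. Then $\bar P=Q_0^{\otimes n}$. For a large constant $B$, Chebyshev's inequality gives
$$\mathbb P\big(|\imath-n\mathbb I(U;Y)|>B\sqrt n\big)\le\gamma .$$
Set $\ell_2=n\mathbb I(U;Y)+B\sqrt n$.

*Causal CSI:* The encoder sends $x(u_i,S_i)$, which induces $P_{u^n}$. Lemma 3 with $M=\lfloor\gamma e^{n\mathbb I(U;Y)-B\sqrt n}\rfloor$ proves the first claim.

*Non-causal CSI:* We use Gel'fand–Pinsker binning [19] with a likelihood encoder [17]. Let
$$L=\big\lceil e^{n\mathbb I(U;S)+2B\sqrt n}\big\rceil,\qquad M=\big\lfloor\gamma e^{n\mathbb I(U;Y)-B\sqrt n}/L\big\rfloor .$$
Apply Lemma 3, with $ML$ messages $(m,l)$, to the ideal system in which $S^n$ is generated from the codeword through $P_{S|U}$.

By (18) applied to $P_{S|U}$, the ideal law of $S^n$ given $(m,k)$ has mean distance at most $\gamma$ from $Q_S^{\otimes n}$, once $B$ and $n$ are large. Treating this distance as the third quantity, we may assume that its average over $(m,k)$ is at most $2\gamma$.

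The actual encoder draws $l$ from its ideal conditional law given $(m,k,S^n)$, arbitrarily where that law is undefined. The actual and ideal joint laws then differ by at most $2\gamma$. Both the error probability and the warden's distance are at most $5\gamma$, which proves the first claim.

For the second claim, use these codes on the first $\lceil(\log M)/R\rceil$ channel uses and send $x_0$ afterwards. The matching lower bound is Theorem 2. ∎

## Appendix F: Proof of Theorem 4

Write $z=\Phi^{-1}(1-\delta)-\Phi^{-1}(\epsilon)>0$. Scale so that $T=1-\nu$ and $\sigma^2=\nu$.

### A. Achievability Proof

Fix a small $\eta>0$, and split the block into parts of lengths $n_2=\lceil\eta n\rceil$ and $n_1=n-n_2$. Superscripts $(1)$ and $(2)$ denote the two parts. Let $\ell\sim\log M$ be chosen below, and put
$$\alpha=1-e^{-2\ell/n},\qquad \varrho=\sqrt{1-\alpha/T}.$$
Then $\alpha\to0$ and $\alpha n\sim2\ell$.

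*Codebook Generation:* A codeword $u$ is a pair of independent uniform unit vectors $u_1\in\mathbb R^{n_1}$ and $u_2\in\mathbb R^{n_2}$. Let $\mu=(\sqrt{\alpha n_1}\,u_1,\sqrt{\alpha n_2}\,u_2)$.

*Encoding:* The transmitter sends
$$X^n=\mu-(1-\varrho)S^n-\xi\,(0,u_2),\qquad \xi=\varrho\sqrt{n_1/n_2}\,\langle u_1,S^{(1)}\rangle .$$
This encoder is causal. Its energy is $\mathbb E|X^n|^2=O(\ell)=o(n)$ for every codeword, so the power constraint holds for large $n$. The output is
$$Y^n=\mu+G',\qquad G'=G-\xi\,(0,u_2),\qquad G=\varrho S^n+N^n\sim\mathcal N(0,(1-\alpha)I),$$
and $\mathbb E\xi^2=O(1)$.

*Covert Analysis:* The mixture $\bar P$ is invariant under separate rotations of the two parts, so it suffices to compare squared norms. We have
$$|Y^{(j)}|^2=(1-\alpha)\chi^2_{n_j-1}+\alpha n_j+o_{\mathbb P}(\sqrt n),\qquad j=1,2 .$$
The two chi-squared variables come from the components orthogonal to $u_1$ and $u_2$. They are independent of each other and of the remainder terms. Standardized chi-squared variables converge to the normal law in total variation, and $\alpha\to0$. Hence $\|\bar P-Q_0^{\otimes n}\|\to0$.

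*Information Density:* Let $R_u=\mathcal N(\mu,(1-\alpha)I)$. Since $G^{(2)}$ is independent of $(G^{(1)},\xi)$,
$$\mathbb D(P_u\Vert R_u)\le\frac{\mathbb E\xi^2}{2(1-\alpha)}=O(1).$$
Thus $\log(dP_u/dR_u)=O_{\mathbb P}(1)$ under $P_u$. Also, $\log(d\bar P/dQ_0^{\otimes n})\to0$ in probability under $\bar P$. It follows that
$$\begin{aligned}
\imath&=\log\frac{dR_U}{dQ_0^{\otimes n}}(Y^n)+O_{\mathbb P}(1)\\
&=\ell+\langle\mu,G'\rangle+\frac\alpha2\Big(n-\frac{|G'|^2}{1-\alpha}\Big)+O_{\mathbb P}(1).
\end{aligned}$$
The third term is $O_{\mathbb P}(\alpha\sqrt n)=o_{\mathbb P}(\sqrt\ell)$. The choice of $\xi$ cancels $S^{(1)}$ from the second term:
$$\langle\mu,G'\rangle=\langle\mu,N^n\rangle+\varrho\sqrt{\alpha n_2}\,\langle u_2,S^{(2)}\rangle .$$
Therefore $(\imath-\ell)/\varsigma$ converges in law to $\mathcal N(0,1)$, where $\varsigma=\sqrt{2(\nu+\eta T)\log M}$.

Fix a small $\gamma>0$. Choose $\ell$ and $\ell_2$ by
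$$\log(M/\gamma)=\ell+\varsigma\,\Phi^{-1}(\epsilon-3\gamma),\qquad \ell_2=\ell+\varsigma\,\Phi^{-1}(1-\delta+3\gamma).$$
For large $M$, Lemma 3 gives an $(n,M,K,\epsilon,\delta)$ code with
$$\log K\le\varsigma\big[\Phi^{-1}(1-\delta+3\gamma)-\Phi^{-1}(\epsilon-3\gamma)\big]+O(1).$$
Letting $\gamma$ and $\eta$ tend to zero proves the upper bound in (5).

### B. Converse Proof

Suppose that a sequence of codes with $M\to\infty$ has $\log K\le d'\sqrt{2\nu\log M}$ for some $d'<z$. Fix $d\in(d',z)$, and put
$$t=(\log M)^{1/4},\qquad a=\log M-t,\qquad b=\log K+t .$$
Average (10) over $(m,k)$. By concavity of $\Phi_d$, together with (16) and (17),
$$1-\delta\le\Phi_d\big(\epsilon+e^{-t}+2a^{-1/3}\big)+\exp\Big(b-d\sqrt{2\nu a}\,\big(1-\tfrac32a^{-1/3}\big)\Big).$$
The last term tends to zero because $d>d'$. In the limit, $1-\delta\le\Phi_d(\epsilon)$, that is, $d\ge z$. This contradiction proves the lower bound in (5). The argument uses neither the blocklength nor the power constraint. ∎
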